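\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{The optimal smoothness of the Markovian reduction of an advanced stochastic differential equation (ASDE) with small advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huang proved that advanced stochastic differential equations (ASDEs) are well posed when the advance $\delta$ is small. We determine how much smoothness can be added to their theorem. We assume that $\delta$ is small, that the terminal path is zero, and that the coefficients are functions of the present state and of the conditional mean of the future state, with bounded derivatives of all positive orders. First, the ASDE reduces to an ordinary SDE through a feedback function, which is $C^\infty$ in space on every finite horizon. Second, for scalar equations with prescribed bounds on the first derivatives, we find the exact critical exponent $s^*$. For $s<s^*$ the feedback is bounded in $C^s$ uniformly in the horizon. We construct equations for which, for every $s>s^*$, its $C^s$ seminorm grows exponentially with the horizon and its infinite-horizon limit is not $C^s$. In particular, arbitrarily small multiplicative noise can destroy the infinite differentiability of the feedback of a stable equation. Third, for systems with pointwise advance, the order of smoothness that can be guaranteed on the infinite horizon is asymptotic to $(c+\gamma)^{-1}\sqrt{2\delta^{-1}\log\delta^{-1}}$ as $\delta\to0$. Here $c$ and $\gamma$, not both zero, are the two Lipschitz constants of the diffusion coefficient.
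\end{abstract}

\section{Introduction}
This paper concerns the advanced stochastic differential equation (ASDE)
\begin{equation}\label{asde}
\left\{\begin{aligned}
dx(t)&=b(x(t),x_+(t))\,dt+\sigma(x(t),x_+(t))\,dW(t),\quad 0\le t\le T,\\
x_+(t)&=\E^{\mathcal F_t}\int_{[0,\delta]}x(t+\tau)\,\alpha(d\tau),\\
x(0)&=x_0,\qquad x(t)=0\quad\text{for }t>T.
\end{aligned}\right.
\end{equation}
Here $\delta>0$ is the advance, $\alpha$ is a probability measure, and $T$ may be infinite. Two properties separate Eq.~\eqref{asde} from an ordinary SDE. (i) Its coefficients contain a forecast of the solution, so it cannot be integrated step by step. (ii) Each forecast depends on later ones, so the solution near time $0$ depends on the whole horizon, however small $\delta$ is.

Chen and Huang \cite{ch} introduced ASDEs as adjoint equations in the control of the delayed backward equations of Delong and Imkeller \cite{di}. Their Theorem 2.2 gives a unique solution on every finite horizon when $\delta$ is small. In their linear applications they go further and use a characteristic root to replace the ASDE by an ordinary SDE. Zheng and Zong \cite{zz} allow delayed as well as advanced terms, and prove well-posedness, continuous dependence and comparison results. First-order differentiability for delayed backward equations is studied in \cite{drz}. We know of no result on the higher-order dependence of the solution of an ASDE on its initial value.

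For small $\delta$, the replacement by an ordinary SDE extends to nonlinear equations: $x_+(t)=u_T(t,x(t))$ for a deterministic \emph{feedback} $u_T$. In particular $u_T(0,x_0)$ is the mean of the solution, averaged by $\alpha$, as a function of the initial value. As $T\to\infty$, $u_T$ converges to a function $u(x)$. Since the condition for well-posedness does not involve $T$, one may hope that smooth coefficients also give smoothness estimates that do not involve $T$. We show that this is true up to a certain order and false beyond it.

To state the scalar result, suppose that $b$ and $\sigma$ have bounded derivatives of all positive orders, that
\[
b_x\le a,\qquad |b_\zeta|\le\beta,\qquad |\sigma_x|\le c,\qquad|\sigma_\zeta|\le\gamma,
\]
where $\zeta$ is the second argument and $\beta>0$, and that $\delta$ is small. For the pointwise advance, let $\lambda_1<\lambda_2$ be the real roots of $\lambda=a+\beta e^{\lambda\delta}$. The critical exponent $s^*$ is the solution $s>1$ of
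\begin{equation}\label{intro}
s\lambda_1+\tfrac12s(s-1)\big(c+\gamma e^{\lambda_1\delta}\big)^2=\lambda_2,
\end{equation}
or $\infty$ if there is none. The feedback is bounded in $C^s$ uniformly in $T$ for every $s<s^*$ (Theorem \ref{scalar}), and there are equations in the same class for which this fails for every $s>s^*$ (Theorem \ref{lower} and Proposition \ref{app1}). We do not decide the endpoint $s=s^*$.

Several of the ideas have classical antecedents. Without noise and after time reversal, $u$ describes the special solutions of a delay equation with small delay, due to Ryabov and Driver \cite{dr}. Chicone \cite{chi} proved that they form a smooth inertial manifold. In that case \eqref{intro} is the boundary of the familiar gap condition $s\lambda_1<\lambda_2$ of invariant manifold theory \cite{fe}. The feedback is an analogue of the decoupling field of a forward-backward SDE \cite{mpy}. The left side of \eqref{intro} bounds the growth rate of the $s$-th moment of the derivative of the flow. It is known that for degenerate elliptic equations smoothness depends on the size of the discount rate \cite{fr,kn}. Eq.~\eqref{asde} has no discount rate, but we find that the second root $\lambda_2$ acts as one. The main difficulty in reaching the exact value is the advanced term in the diffusion. It contributes to the highest derivative of $u_T$, and we show that in dimension one this contribution is of lower order (Lemma \ref{energy}).

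The following examples show what is at stake.\medskip

\emph{Example 1.1} (\emph{A perturbed adjoint equation}) Consider
\begin{equation}\label{ex1}
dx(t)=\big(ax(t)+\beta x_+(t)-g(x(t))\big)dt+\big(cx(t)+\gamma x_+(t)\big)dW(t).
\end{equation}
For $g=0$ and a pointwise advance, this is the adjoint equation of \cite[Section 6]{ch}. On the infinite horizon it has the linear feedback $u(x)=e^{\lambda_1\delta}x$, which underlies the exponential solutions in \cite{ch}. We show that for suitable $g$, arbitrarily small and flat at the origin, the smoothness of $u$ drops to exactly $s^*$.\medskip

\emph{Example 1.2} (\emph{A stable equation with small noise}) Let $f(0)=0$ and $f'\ge\mu>\beta>0$, and consider
\begin{equation}\label{ex2}
dx(t)=\big(-f(x(t))+\beta x_+(t)\big)dt+\varepsilon x(t)\,dW(t).
\end{equation}
For $\varepsilon=0$ and small $\delta$, the feedback $u$ is $C^\infty$. For any $\varepsilon\ne0$, the left side of \eqref{intro} grows quadratically in $s$, and stability no longer guarantees this.\medskip

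\emph{Example 1.3} (\emph{Systems with a vanishing advance}) For a system with smooth coefficients and fixed Lipschitz constants, the number of derivatives of $u$ that can be guaranteed tends to infinity as $\delta\to0$. For the pointwise advance it is of order $\delta^{-1}\log\delta^{-1}$ without noise. Multiplicative noise reduces it to the square root of that order, and we find the constant.\medskip

Section 2 constructs the feedback and proves its smoothness on finite horizons. Section 3 contains the two horizon-free estimates and the lower bound. Sections 4--6 treat the three examples.

\section{Notations and Preliminaries}
Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$. The state space is $\R^n$, and $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm. For $s>1$ we always write $s=k+\theta$, with $k\ge1$ an integer and $0<\theta\le1$, and we set
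\[
[v]_s=\sup_{x\ne\bar x,\ |e|=1}\frac{|(D^kv(x)-D^kv(\bar x))[e^k]|}{|x-\bar x|^\theta},
\qquad \|v\|_s=\sum_{j=1}^k\|D^jv\|_\infty+[v]_s .
\]
Here $[e^k]$ means that all $k$ arguments equal $e$. The class $C^s$ is $C^{k,\theta}$. For smooth $v$, polarization gives $\|D^{k+1}v\|_\infty\le C_k[v]_{k+1}$. The following assumptions are in force throughout.\medskip

\textbf{(H2.1)} The maps $b:\R^n\times\R^n\to\R^n$ and $\sigma:\R^n\times\R^n\to\R^{n\times d}$ are $C^\infty$, and each derivative of positive order is bounded. For some $L\ge1$ and $c,\gamma\in[0,L]$,
\[
|b(x,\zeta)-b(\bar x,\bar\zeta)|\le L|x-\bar x|+L|\zeta-\bar\zeta|,\qquad
|\sigma(x,\zeta)-\sigma(\bar x,\bar\zeta)|\le c|x-\bar x|+\gamma|\zeta-\bar\zeta|.
\]

\textbf{(H2.2)} $0<\delta\le10^{-3}L^{-2}$, and $\alpha$ is a probability measure on $[0,\delta]$ that is not concentrated at $0$.

\begin{lem}\label{short}
Let $\eta$ be an It\^o process on $I=[t,t+\delta]$, with $\eta(t)$ deterministic and $\E\sup_I|\eta|<\infty$. Suppose that its drift and its diffusion coefficient are each bounded in norm by $3L|\eta|+\Psi$, where $\Psi\ge0$ is an integrable random variable. Then, for $r\in I$,
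\[
\E\sup_I|\eta|\le\tfrac32|\eta(t)|+\tfrac1{7L}\E\Psi,\qquad
|\E\eta(r)-\eta(t)|\le5L\delta|\eta(t)|+2\delta\,\E\Psi .
\]
\end{lem}
\begin{proof}
Put $A=3L\,\E\sup_I|\eta|+\E\Psi$. Continuous vector local martingales starting at zero satisfy $\E\sup|M|\le3\E\langle M\rangle^{1/2}$ (see \cite[IV.4]{ry}). Hence
\[
\E\sup_I|\eta|\le|\eta(t)|+(\delta+3\sqrt\delta)A\le|\eta(t)|+A/(10L).
\]
This gives the first bound, and also $A\le\frac{30}7L|\eta(t)|+\frac{10}7\E\Psi$. The stochastic integral is a martingale, so $|\E\eta(r)-\eta(t)|\le\delta A$.
\end{proof}

Put $R=(|b(0,0)|+|\sigma(0,0)|)/L$. Let $\mathcal V$ be the set of Borel maps $v:[0,\infty)\times\R^n\to\R^n$ that are $2$-Lipschitz in $x$ and satisfy $|v(t,x)|\le2(R+|x|)$. For $v\in\mathcal V$ set
\[
B(t,x)=b(x,v(t,x)),\qquad S(t,x)=\sigma(x,v(t,x)).
\]
Both are $3L$-Lipschitz in $x$ and bounded by $3L(R+|x|)$. Let $X^{t,x}$ solve $dX=B(r,X)dr+S(r,X)dW$ with $X(t)=x$. For $0<T\le\infty$ define
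\[
\Phi_Tv(t,x)=\int\mathbf 1_{\{t+\tau\le T\}}\,\E X^{t,x}(t+\tau)\,\alpha(d\tau).
\]

\begin{thm}[Markovian reduction]\label{red}
For every $T\le\infty$, $\Phi_T$ has a unique fixed point $u_T\in\mathcal V$. It is the limit of the iterates $\Phi_T^m0$ and is $(1+5L\delta)$-Lipschitz in $x$. The function $u=u_\infty$ does not depend on $t$, and for $t\le T<\infty$,
\begin{equation}\label{hor}
|u_T(t,x)-u(x)|\le4(3L\delta)^{\lfloor(T-t)/\delta\rfloor}(R+|x|).
\end{equation}
For $x_0\in\R^n$, Eq.~\eqref{asde} has exactly one solution with $\sup_te^{-t/\delta}\E|x(t)|^2<\infty$. Up to time $T$ it is the process $X^{0,x_0}$ associated with $v=u_T$, and $x_+(t)=u_T(t,x(t))$.
\end{thm}
\begin{proof}
Lemma \ref{short} with $\Psi=3LR$ gives
\begin{equation}\label{size}
\E\Big(R+\sup_{[t,t+\delta]}|X^{t,x}|\Big)\le\tfrac32(R+|x|).
\end{equation}
Applied to $X^{t,x}-X^{t,\bar x}$ with $\Psi=0$, it shows that $\Phi_Tv$ is $(1+5L\delta)$-Lipschitz. Thus $\Phi_T\mathcal V\subset\mathcal V$.

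Suppose that $|v-\tilde v|(r,y)\le\epsilon(R+|y|)$ for $r\in[t,t+\delta]$. Apply the lemma to the difference of the two flows, with $\Psi=L\epsilon(R+\sup|\tilde X^{t,x}|)$. By \eqref{size},
\begin{equation}\label{contr}
|\Phi_Tv-\Phi_T\tilde v|(t,x)\le3L\delta\,\epsilon\,(R+|x|).
\end{equation}
So $\Phi_T$ is a contraction for the supremum distance weighted by $R+|x|$. In this distance $\mathcal V$ is complete and has diameter at most $4$. For $T=\infty$ the iterates do not depend on $t$. Since $\Phi_T$ and $\Phi_\infty$ agree at times $t\le T-\delta$, repeated use of \eqref{contr} gives \eqref{hor}.

By the Markov property, $X^{0,x_0}$, set to zero after $T$, solves \eqref{asde}. Its second moment is $O(e^{30L^2t})$, and $30L^2<1/\delta$. If $m(t)$ is the mean square difference of two solutions, the It\^o and Jensen inequalities give
\[
m(t)\le\int_0^t\Big(5L^2m(r)+3L^2\int m(r+\tau)\,\alpha(d\tau)\Big)dr .
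\]
So $N=\sup_te^{-t/\delta}m(t)$ satisfies $N\le(5+3e)L^2\delta N$, and $N=0$.
\end{proof}

The uniqueness argument is the weighted estimate of \cite[Theorem 2.2]{ch}. For finite $T$ the growth condition holds for every square integrable solution.

Call $v\in\mathcal V$ \emph{regular} if it is $C^\infty$ in $x$ and each $x$-derivative of positive order is bounded on $[0,\infty)\times\R^n$. For regular $v$ the flow is smooth in $x$, and its derivatives solve the formally differentiated equations \cite[Section 4.6]{ku}. The moments of $\sup_{[t,t+2\delta]}|D^jX^{t,x}|$, $j\ge1$, are bounded in terms of $\|D^iB\|_\infty$ and $\|D^iS\|_\infty$, $1\le i\le j$. In particular, $\Phi_Tv$ is regular.

Fix $k\ge1$ and a regular $v$ with $\|D^jv\|_\infty\le K$ for $1\le j\le k$. \emph{The letter $C$ denotes constants that may depend on $b,\sigma,\delta,k,K$ and on an integrability exponent $p$. They do not depend on $T$, on the starting point, or on higher derivatives of $v$.} Given $t,x,\bar x$ and a unit vector $e$, write
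\[
X=X^{t,x},\quad\bar X=X^{t,\bar x},\quad\xi_j=\partial_e^jX^{t,x},\quad\bar\xi_j=\partial_e^jX^{t,\bar x},\quad\eta=\xi_k-\bar\xi_k .
\]
Then $\eta(t)=0$ and
\begin{equation}\label{diff}
\big(D^k\Phi_Tv(t,x)-D^k\Phi_Tv(t,\bar x)\big)[e^k]=\int\mathbf 1_{\{t+\tau\le T\}}\,\E\eta(t+\tau)\,\alpha(d\tau).
\end{equation}

\begin{lem}\label{top}
On $[t,t+\delta]$,
\begin{equation}\label{eta}
d\eta=\big(DB(r,X)\eta+b_\zeta\Pi+F\big)dr+\big(DS(r,X)\eta+\sigma_\zeta\Pi+G\big)dW,
\end{equation}
where $b_\zeta$ and $\sigma_\zeta$ are evaluated at $(X,v(r,X))$,
\[
\Pi(r)=\big(D^kv(r,X(r))-D^kv(r,\bar X(r))\big)[\bar\xi_1(r)^k],
\]
and $|F|+|G|\le\Psi$ for a random variable with $\|\Psi\|_{L^p}\le C|x-\bar x|$ for every finite $p$.
\end{lem}
\begin{proof}
We treat the drift; the diffusion is handled in the same way. The chain rule gives $D^kB=b_\zeta D^kv+P$, where $P$ involves derivatives of $v$ of order less than $k$ only. So $P$ and $b_\zeta(x,v(r,x))$ are bounded by $C$ and $C$-Lipschitz in $x$. The same holds for $D^jB$, $1\le j<k$.

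For $k=1$ the drift of $\eta$ is $DB(X)\eta+(DB(X)-DB(\bar X))\bar\xi_1$, and the claim follows.

For $k\ge2$, the drift of $\xi_k$ is $DB(X)\xi_k+D^kB(X)[\xi_1^k]$ plus terms $D^jB(X)[\xi_{i_1},\dots,\xi_{i_j}]$ with $2\le j<k$ and all $i_l<k$. Subtract the same expression at $\bar x$, and remove $DB(X)\eta+b_\zeta\Pi$. Every remaining term is bounded by $C$ times a polynomial in $|\xi_i|,|\bar\xi_i|$, $i\le k$, times one of the factors $|X-\bar X|$ or $|\xi_j-\bar\xi_j|$, $j<k$. The supremum in time of each such factor has $L^p$ norm at most $C|x-\bar x|$, by the moment bounds for derivatives of the flow of order at most $k$. H\"older's inequality finishes the proof.
\end{proof}

For $s=k+\theta$ we have
\begin{equation}\label{Pi}
|\Pi(r)|\le[v(r,\cdot)]_s\,\Xi(r),\qquad \Xi=|X-\bar X|^\theta|\bar\xi_1|^k .
\end{equation}
Write $X-\bar X$ as an integral of the derivative of the flow. H\"older's inequality then gives
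\begin{equation}\label{Xi}
\E\sup_{J}\Xi\le|x-\bar x|^\theta\sup_{y,\ |e'|=1}\E\sup_J|\partial_{e'}X^{t,y}|^s ,
\end{equation}
where $J$ is $[t,t+\delta]$ or a single point of it.

\begin{prop}\label{finite}
For finite $T$, the feedback $u_T$ is regular.
\end{prop}
\begin{proof}
The iterates $v_m=\Phi_T^m0$ are regular and vanish after time $T$. Suppose that their derivatives of orders $1,\dots,k$ are bounded uniformly in $m$; this is true for $k=1$. Apply the usual $L^2$ estimate for linear SDEs to \eqref{eta}, and use \eqref{diff} and \eqref{Pi} with $\theta=1$. This gives
\[
[v_{m+1}(t,\cdot)]_{k+1}^2\le C\Big(1+\int_t^T[v_m(r,\cdot)]_{k+1}^2\,dr\Big),\qquad t\le T,
\]
with $C$ independent of $m$. By induction on $m$, $[v_m(t,\cdot)]^2_{k+1}\le Ce^{C(T-t)}$. So the derivatives of order $k+1$ are also bounded uniformly in $m$. The Arzel\`a--Ascoli theorem gives the result.
\end{proof}

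\section{Smoothness of the feedback uniformly in the horizon}
We say that the feedback is \emph{uniformly $C^s$} if $\sup_{T<\infty}\sup_t\|u_T(t,\cdot)\|_s<\infty$. By \eqref{hor} and the Arzel\`a--Ascoli theorem, this implies $\|u\|_s<\infty$. Our first theorem holds in every dimension.

\begin{thm}[Systems]\label{system}
Assume (H2.1) and (H2.2), and put $\kappa_0=c+\gamma(1+5L\delta)$. If $s\ge2$ and
\[
Q(s):=8L\delta\exp\Big\{\delta\big(6Ls+\tfrac12s(s-1)\kappa_0^2\big)\Big\}<1,
\]
then the feedback is uniformly $C^s$. This condition always holds for $s=3$.
\end{thm}
\begin{proof}
The function $Q$ is increasing, and $Q(3)\le0.008\,e^{0.045}<1$. We treat in turn the integers $2,3,\dots$ below $s$, and then $s$ itself. So we may assume that $s=k+\theta$ and that the derivatives of $u_T$ of orders $1,\dots,k$ are bounded independently of $T$. Take $v=u_T$ and put $M=\sup_t[u_T(t,\cdot)]_s$. This is finite by Proposition \ref{finite}.

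Let $\xi$ be a first derivative of the flow in a unit direction. Since $B$ is $3L$-Lipschitz and $S$ is $\kappa_0$-Lipschitz, It\^o's formula gives
\[
\E|\xi(t+\delta)|^s\le\exp\big\{\delta\big(3Ls+\tfrac12s(s-1)\kappa_0^2\big)\big\}.
\]
The process $e^{3L(r-t)}|\xi(r)|$ is a submartingale, and $(s/(s-1))^s\le4$. Doob's inequality therefore gives $\E\sup_{[t,t+\delta]}|\xi|^s\le Q(s)/(2L\delta)$.

Apply Lemma \ref{short} to \eqref{eta}, with the random variable $LM\sup\Xi+\Psi$. By \eqref{Xi},
\[
|\E\eta(r)|\le Q(s)M|x-\bar x|^\theta+C|x-\bar x| .
\]
We use this in \eqref{diff} when $|x-\bar x|\le1$. When $|x-\bar x|>1$ we use the bound on $D^ku_T$. Hence $M\le Q(s)M+C$, and $M$ is bounded independently of $T$.
\end{proof}

We turn to the exact exponent in dimension one. Let $a,c,\gamma\in[-L,L]$ and $0<\beta\le L$, and put $\hat\alpha(\lambda)=\int e^{\lambda\tau}\alpha(d\tau)$. The function $a+\beta\hat\alpha(\lambda)-\lambda$ is strictly convex, tends to $+\infty$ at both ends of the line, and is negative at $3L$. So the characteristic equation
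\[
\lambda=a+\beta\hat\alpha(\lambda)
\]
has exactly two real roots $\lambda_1<3L<\lambda_2$. Define
\[
\rho=\hat\alpha(\lambda_1)\in(0,2),\qquad\kappa=c+\gamma\rho,\qquad\Lambda(s)=s\lambda_1+\tfrac12s(s-1)\kappa^2,
\]
\[
s^*=s^*(a,\beta,c,\gamma)=\sup\{s\ge1:\Lambda(s)<\lambda_2\}\in(1,\infty].
\]
Explicitly, for $\kappa\ne0$,
\begin{equation}\label{sstar}
s^*=\frac12-\frac{\lambda_1}{\kappa^2}+\sqrt{\Big(\frac12-\frac{\lambda_1}{\kappa^2}\Big)^2+\frac{2\lambda_2}{\kappa^2}} .
\end{equation}
For $\kappa=0$, we have $s^*=\lambda_2/\lambda_1$ if $\lambda_1>0$, and $s^*=\infty$ otherwise.

Both the upper and the lower bound depend on the quantity
\[
q(s)=\beta\int\!\!\int_0^\tau e^{\lambda_1(\tau-r)+\Lambda(s)r}\,dr\,\alpha(d\tau).
\]
The right side is strictly increasing in $\Lambda(s)$. When $\Lambda(s)$ is replaced by $\lambda_2$, it equals
\[
\beta\,\frac{\hat\alpha(\lambda_2)-\hat\alpha(\lambda_1)}{\lambda_2-\lambda_1}=1 .
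\]
Since $\Lambda$ is convex and $\Lambda(1)=\lambda_1<\lambda_2$, it follows that
\begin{equation}\label{q}
q(s)<1\quad\text{for }1\le s<s^*,\qquad q(s)>1\quad\text{for }s>s^*.
\end{equation}

The next lemma gains one derivative after multiplication by $S$. From now on, primes and superscripts in parentheses denote space derivatives.

\begin{lem}\label{energy}
Let $n=d=1$, $T<\infty$ and $v=u_T$, with $\|v^{(j)}\|_\infty\le K$ for $1\le j\le k$.
\begin{enumerate}
\item[(i)] Let $t_1\in[t,t+2\delta]$. Let $\psi$ be smooth with bounded derivatives of all positive orders, those of orders $1,\dots,k$ being bounded by $C$. Put $V(r,y)=\E\psi(X^{r,y}(t_1))$. Then for $1\le j\le k$ and all $y$,
\[
\E\int_t^{t_1}|SV^{(j+1)}|^2(r,X^{t,y}(r))\,dr\le C .
\]
\item[(ii)] For all $t$ and $y$,
\[
\E\int_t^{t+\delta}|Su_T^{(k+1)}|^2(r,X^{t,y}(r))\,dr\le C .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) The derivatives $V^{(1)},\dots,V^{(k)}$ are bounded by $C$. The Clark--Ocone formula \cite[Sections 1.3 and 2.2]{nu} gives
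\begin{equation}\label{co}
\psi(X^{t,y}(t_1))=V(t,y)+\int_t^{t_1}(SV')(r,X^{t,y}(r))\,dW(r).
\end{equation}
By Proposition \ref{finite}, all space derivatives of $SV'$ have at most linear growth. So \eqref{co} may be differentiated in $y$ any number of times, in every $L^p$.

Write $\|Z\|_{H^p}=\|(\int_t^{t_1}Z^2dr)^{1/2}\|_{L^p}$. For $1\le j\le k$, the $j$-th derivative of the left side of \eqref{co} is bounded by $C$ in $L^p$. The Burkholder--Davis--Gundy inequality thus bounds $\partial_y^j[(SV')(r,X^{t,y})]$ by $C$ in $H^p$.

Let $\xi_i=\partial_y^iX^{t,y}$. By the chain rule, this $j$-th derivative equals
\[
SV^{(j+1)}\,(\xi_1)^j+\sum_{i=1}^{j-1}SV^{(i+1)}P_i+P_0 .
\]
Here $P_1,\dots,P_{j-1}$ are polynomials in $\xi_1,\dots,\xi_j$. The term $P_0$ collects the products in which $S$ is differentiated. These contain only derivatives of $S$ and $V$ of orders $1,\dots,k$, so $|P_0|$ is at most $C$ times a polynomial in the $|\xi_i|$.

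The process $\xi_1$ solves a scalar linear equation with coefficients bounded by $3L$. So it is positive, and $\sup1/\xi_1$ has all moments bounded by $C$. Induction on $j$ and H\"older's inequality now give $\|SV^{(j+1)}\|_{H^p}\le C$ for every finite $p\ge2$.

(ii) Let $V_{t_1}$ be the function in (i) for $\psi=B(t_1,\cdot)$. Then $\E X^{r,y}(r+\tau)=y+\int_r^{r+\tau}V_{t_1}(r,y)\,dt_1$. Since $u_T=\Phi_Tu_T$ and $k+1\ge2$,
\[
|u_T^{(k+1)}(r,y)|\le\int_r^{r+\delta}|V_{t_1}^{(k+1)}(r,y)|\,dt_1 .
\]
Now use (i) and Minkowski's inequality for the integral over $t_1\in[t,t+2\delta]$.
\end{proof}

\textbf{(H3.1)} $n=d=1$, $b_x\le a$ and $|b_\zeta|\le\beta$, where $|a|\le L$ and $0<\beta\le L$.

\begin{thm}[The scalar case]\label{scalar}
Assume (H2.1), (H2.2) and (H3.1). Then the feedback is uniformly $C^s$ for every $s$ with $1<s<s^*(a,\beta,c,\gamma)$.
\end{thm}
\begin{proof}
Suppose that a regular $v$ satisfies $0\le v'\le\rho$. Then
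\[
B'\le a+\beta\rho=\lambda_1,\qquad |S'|\le\kappa .
\]
The derivative $\xi$ of the flow is positive, and It\^o's formula gives
\begin{equation}\label{mom}
\E\,\xi(t+r)^p\le e^{\Lambda(p)r},\qquad p\ge1 .
\end{equation}
Taking $p=1$ yields $0\le(\Phi_Tv)'\le\hat\alpha(\lambda_1)=\rho$. So $0\le u_T'\le\rho$, and \eqref{mom} holds for $v=u_T$.

Theorem \ref{system} covers $s\le3$. As in its proof, we may assume that $s=k+\theta$ with $k\ge2$, and that the derivatives of $u_T$ up to order $k$ are bounded independently of $T$. Put $M=\sup_t[u_T(t,\cdot)]_s<\infty$.

Fix $\tau\in[0,\delta]$ and let $w(r,y)=\E X^{r,y}(t+\tau)$. Then
\[
0<w'(r,y)\le e^{\lambda_1(t+\tau-r)},\qquad |w''|\le C .
\]
Differentiate \eqref{co} once, with $\psi(y)=y$. This shows that the martingale $Y(r)=\E^{\mathcal F_r}\xi_1(t+\tau)=\xi_1(r)w'(r,X(r))$ satisfies
\[
dY=\xi_1\,(S'w'+Sw'')\,dW .
\]
Write $\mathsf F=b_\zeta\Pi+F$ and $\mathsf G=\sigma_\zeta\Pi+G$. By \eqref{eta},
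\[
d(\eta/\xi_1)=\xi_1^{-1}\big((\mathsf F-S'\mathsf G)\,dr+\mathsf G\,dW\big).
\]
All these processes have moments of every order, and $Y\eta/\xi_1=\eta$ at time $t+\tau$. The product rule therefore gives
\begin{equation}\label{dual}
\E\eta(t+\tau)=\E\int_t^{t+\tau}\big(w'b_\zeta\Pi+w'F+Sw''G+w''\sigma_\zeta\,S\Pi\big)dr,
\end{equation}
with $w'$, $w''$ and $S$ evaluated at $(r,X(r))$.

By \eqref{Pi}, \eqref{Xi} and \eqref{mom}, the first term contributes at most
\[
\beta M|x-\bar x|^\theta\int_0^\tau e^{\lambda_1(\tau-r)+\Lambda(s)r}\,dr .
\]
The second and third terms contribute at most $C|x-\bar x|$, by Lemmas \ref{top} and \ref{energy}(i).

For the fourth term, write
\[
S(X)\big(u_T^{(k)}(X)-u_T^{(k)}(\bar X)\big)
=(Su_T^{(k)})(X)-(Su_T^{(k)})(\bar X)-\big(S(X)-S(\bar X)\big)u_T^{(k)}(\bar X).
\]
Integrating in $y$ over the interval between $\bar x$ and $x$ gives
\[
|S(r,X)\Pi|\le(\bar\xi_1)^k\int_{[\bar x,x]}\Big(|Su_T^{(k+1)}|(r,X^{t,y})+C\Big)\,\partial_yX^{t,y}\,dy .
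\]
By the Cauchy--Schwarz inequality and Lemma \ref{energy}(ii), $\E\int_t^{t+\delta}|S\Pi|\,dr\le C|x-\bar x|$. Since $|w''\sigma_\zeta|\le C$, the fourth term also contributes at most $C|x-\bar x|$.

Integrate \eqref{dual} against $\alpha$ and use \eqref{diff}, treating $|x-\bar x|>1$ as before. We obtain $M\le q(s)M+C$, and \eqref{q} completes the proof.
\end{proof}

The lower bound compares two equations that have a common equilibrium and agree to high order there.\medskip

\textbf{(H3.2)} $n=d=1$, $b(0,0)=\sigma(0,0)=0$, $b_\zeta\ge0$ everywhere, and $b_\zeta(0,0)>0$. Moreover, either $\sigma$ does not depend on $\zeta$, or $b$ is linear.

\begin{thm}[Lower bound]\label{lower}
Assume (H2.1), (H2.2) and (H3.2). Let $s_0^*$ be the value of $s^*(b_x,b_\zeta,\sigma_x,\sigma_\zeta)$ with the derivatives taken at the origin, and suppose that $s_0^*<\infty$. Let $g$ be positive on $(0,\infty)$ and such that $(b-g(x),\sigma)$ also satisfies (H2.1). Suppose that one of the following holds:
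\begin{enumerate}
\item[(a)] $g=0$ on $(-\infty,0]$;
\item[(b)] $s_0^*$ is not an integer, and $g(x)=O(|x|^{s_0^*})$ as $x\to0$.
\end{enumerate}
Let $u$ and $\tilde u$ be the infinite-horizon feedbacks of $(b,\sigma)$ and $(b-g,\sigma)$. Then for every $s>s_0^*$ there is $\epsilon>0$ with
\begin{equation}\label{low}
u(x)-\tilde u(x)\ge\epsilon x^s,\qquad0<x\le1,
\end{equation}
and $u-\tilde u$ is not of class $C^s$ in any neighbourhood of $0$.
\end{thm}
\begin{proof}
In this proof $a,\beta,\lambda_i,\kappa,\Lambda$ and $q$ refer to the derivatives at the origin. These are the same for both equations, because $g(0)=g'(0)=0$.

\emph{Step 1: the linearization.} By Theorem \ref{system}, $u$ and $\tilde u$ have bounded derivatives of orders one and two, and the second derivatives are Lipschitz. Since $R=0$, both functions vanish at $0$. So $0$ is an equilibrium of the two reduced flows $X^x$ and $\tilde X^x$, started at time $0$, and each open half-line is invariant.

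Put $\lambda=a+\beta u'(0)$. Differentiating $u=\Phi_\infty u$ at $0$ gives $u'(0)=\hat\alpha(\lambda)$. So $\lambda$ is a characteristic root. It is less than $3L$, hence equals $\lambda_1$. The same holds for $\tilde u$. Consequently, as $x\downarrow0$,
\begin{equation}\label{gbm}
\tilde X^x(r)/x\longrightarrow\Gamma(r)=\exp\big\{(\lambda_1-\kappa^2/2)r+\kappa W(r)\big\}\quad\text{a.s.}
\end{equation}
The ratios are bounded in every $L^p$, uniformly for $r\le\delta$, and $\E\Gamma(r)^s=e^{\Lambda(s)r}$.

\emph{Step 2: a positive integral equation.} Let $w(\tau,x)=\E X^x(\tau)$. This is a $C^{1,2}$ solution of Kolmogorov's equation $w_\tau=\frac12S^2w''+Bw'$. For $\tau\le\delta$ we have $0<w'\le\frac32$ and $w'(\tau,0)=e^{\lambda_1\tau}$. If $b$ is linear, then $u(x)=\rho x$, since this is a fixed point of $\Phi_\infty$, and so $w''=0$. If $\sigma$ does not depend on $\zeta$, then $S=\tilde S$. In both cases $(S^2-\tilde S^2)w''=0$. It\^o's formula for $w(\tau-r,\tilde X^x(r))$ therefore gives
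\[
w(\tau,x)-\E\tilde X^x(\tau)=\E\int_0^\tau w'(\tau-r,\tilde X^x(r))\,(B-\tilde B)(\tilde X^x(r))\,dr .
\]
Put $h=u-\tilde u$. Then $B-\tilde B=\ell h+g$, where
\[
\ell(x)=\int_0^1b_\zeta\big(x,\tilde u(x)+\vartheta h(x)\big)\,d\vartheta
\]
is continuous, takes values in $[0,L]$, and satisfies $\ell(0)=\beta$. Integrating against $\alpha$ yields
\begin{equation}\label{heq}
h=\mathcal Ah+\mathcal Bg,
\end{equation}
where $\mathcal Af=\mathcal B(\ell f)$ and
\[
\mathcal Bf(x)=\int\E\int_0^\tau w'(\tau-r,\tilde X^x(r))\,f(\tilde X^x(r))\,dr\,\alpha(d\tau).
\]
On each half-line, use the norm $\sup|f(x)|/|x|$. The operator $\mathcal A$ is positive, and by \eqref{size} its norm is at most $\frac94L\delta<1$. Hence $h=\sum_{j\ge0}\mathcal A^j\mathcal Bg$. In particular $h>0$ and $h\ge\mathcal Ah$ on $(0,\infty)$. In case (a) we also have $h=0$ on $(-\infty,0]$.

\emph{Step 3: a subsolution.} Fix $s>s_0^*$ and let $\psi(x)=x^s\mathbf 1_{(0,1]}(x)$. By \eqref{gbm}, Fatou's lemma and \eqref{q},
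\[
\liminf_{x\downarrow0}x^{-s}\mathcal A\psi(x)\ge q(s)>1 .
\]
So $\mathcal A\psi\ge\psi$ on some interval $(0,x_1]$. Since $h$ is continuous and positive on $(0,\infty)$, we can choose $\epsilon>0$ with $\epsilon\psi\le h$ on $[x_1,\infty)$.

Let $f=(\epsilon\psi-h)^+$. On $(0,x_1]$ we have $\epsilon\psi-h\le\mathcal A(\epsilon\psi-h)\le\mathcal Af$, and on $[x_1,\infty)$ we have $f=0$. Thus $0\le f\le\mathcal Af$ on $(0,\infty)$. As $f$ has finite norm and $\mathcal A$ is a contraction, $f=0$. This proves \eqref{low}.

\emph{Step 4: failure of smoothness.} Suppose that $h$ is $C^s$ near $0$ for some $s>s_0^*$. Then $h(x)=P(x)+O(|x|^s)$ for a polynomial $P$ of degree less than $s$. Estimate \eqref{low} holds for every exponent above $s_0^*$. So $P\ne0$, and its lowest term $p_0x^j$ satisfies $1\le j\le s_0^*$.

In case (a) this is impossible, because $h$ vanishes on the left of $0$. In case (b) we have $j<s_0^*$, so $g(x)=o(x^j)$. Also $|h(x)|+|g(x)|\le\text{const}\cdot x^j$ on $(0,\infty)$. Divide \eqref{heq} by $x^j$ and let $x\downarrow0$. By \eqref{gbm} and uniform integrability, $p_0=q(j)p_0$. This contradicts \eqref{q}.
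\end{proof}

\begin{rmk}\rm
The loss of smoothness of $u$ comes from degeneracy of the noise. For the pointwise advance, $u=w(\delta,\cdot)$, where $w$ solves Kolmogorov's equation with coefficients as smooth as $u$. On the open set where $SS^\top$ is invertible, interior Schauder estimates \cite[Chapter 8]{kr} gain two derivatives at each step. Starting from Theorem \ref{system}, they show that $u$ is $C^\infty$ on that set.
\end{rmk}

\section{Application I: The perturbed adjoint equation}
We return to Example 1.1. Let $|a|<L$, $0<\beta\le L$ and $c,\gamma\in[0,L]$. Assume (H2.2) and $s^*=s^*(a,\beta,c,\gamma)<\infty$. For $0<\epsilon_0\le L-|a|$, take
\begin{equation}\label{flat}
g(x)=\epsilon_0\int_0^xe^{-1/y}\,dy\quad(x>0),\qquad g(x)=0\quad(x\le0).
\end{equation}
Since $0\le g'\le\epsilon_0$, Eq.~\eqref{ex1} satisfies (H2.1) and (H3.1) with the constants $a,\beta,c,\gamma$. Denote its feedbacks by $\tilde u_T$ and $\tilde u$. The next result shows that the exponent in Theorem \ref{scalar} cannot be raised for any such choice of constants.

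\begin{prop}\label{app1}
Under these assumptions the following hold.
\begin{enumerate}
\item[(i)] The feedback is uniformly $C^s$ for $1<s<s^*$. For $s>s^*$, $\tilde u$ is not $C^s$ in any neighbourhood of $0$.
\item[(ii)] For every $s>s^*$ there is $\nu>0$ such that $[\tilde u_T(0,\cdot)]_s\ge e^{\nu T}$ for all large finite $T$.
\item[(iii)] If $s^*$ is not an integer, then (i) also holds for the real analytic function $g(x)=\epsilon_0N^{-1}\tanh^Nx$, where $N>s^*$ is an odd integer.
\end{enumerate}
\end{prop}
\begin{proof}
The equation with $g=0$ satisfies (H3.2), and its feedback is $u(x)=\rho x$. So (i) and (iii) follow from Theorems \ref{scalar} and \ref{lower}. For (iii), note that again $0\le g'\le\epsilon_0$.

We prove (ii). The half-line $x\le0$ is invariant and the coefficients are linear there. So the iterates of $\Phi_T$ are linear on it, and $\tilde u_T(0,x)=\rho_Tx$ for $x\le0$, for some number $\rho_T$. Put $\omega=4(3L\delta)^{\lfloor T/\delta\rfloor}$. By \eqref{hor},
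\[
|\tilde u_T(0,x)-\tilde u(x)|\le\omega|x|\quad\text{for all }x,\qquad\text{and hence}\qquad|\rho_T-\rho|\le\omega .
\]
The function $\tilde u_T(0,x)-\rho_Tx$ is smooth and vanishes for $x\le0$. By Taylor's formula, its absolute value is at most $[\tilde u_T(0,\cdot)]_s\,x^s$ for $x>0$.

Choose $s_1\in(s^*,s)$. By \eqref{low},
\[
\epsilon x^{s_1}\le\rho x-\tilde u(x)\le[\tilde u_T(0,\cdot)]_s\,x^s+2\omega x,\qquad0<x\le1 .
\]
For large $T$ we may take $x=(4\omega/\epsilon)^{1/(s_1-1)}$. This gives
\[
[\tilde u_T(0,\cdot)]_s\ge\frac\epsilon2\Big(\frac\epsilon{4\omega}\Big)^{(s-s_1)/(s_1-1)},
\]
which grows exponentially in $T$.
\end{proof}

\section{Application II: A stable equation with small noise}
Consider Example 1.2. Let $f$ be smooth with bounded derivatives of all positive orders, and suppose that $f(0)=0$ and $0<\beta<\mu\le f'\le L$. Let $|\varepsilon|\le L$ and assume (H2.2). The second part of the next result shows that finite smoothness is the rule here: on a whole segment of equations there is at most one exception.

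\begin{prop}\label{app2}
\begin{enumerate}
\item[(i)] If $\varepsilon=0$, the feedback of \eqref{ex2} is uniformly $C^s$ for every $s>1$, and $u\in C^\infty$.
\item[(ii)] Let $\varepsilon\ne0$ and $s_0^*=s^*(-f'(0),\beta,\varepsilon,0)$, which is finite. Let $g$ vanish on $(-\infty,0]$ and be positive on $(0,\infty)$, and suppose that $f+g$ satisfies the same assumptions as $f$. Let $u_\vartheta$ be the infinite-horizon feedback with $f+\vartheta g$ in place of $f$. Then there is at most one $\vartheta\in[0,1]$ for which $u_\vartheta$ is $C^s$ near $0$ for some $s>s_0^*$.
\item[(iii)] If, in (ii), $f'(0)=\mu$, then for every $\vartheta\in[0,1]$ the feedback is uniformly $C^s$ for all $1<s<s_0^*$. Moreover $s_0^*\sim2|\lambda_1|/\varepsilon^2$ as $\varepsilon\to0$, where $\lambda_1<0$ is the smaller root for $a=-\mu$.
\end{enumerate}
\end{prop}
\begin{proof}
Assumption (H3.1) holds with $a=-\mu$. Since $a+\beta<0$, we have $\lambda_1<0$. For $\varepsilon=0$ this gives $s^*=\infty$, and Theorem \ref{scalar} proves (i).

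For (ii), suppose that $\vartheta_1<\vartheta_2$ are two such values. The coefficients $b=-f-\vartheta_1g+\beta\zeta$ and $\sigma=\varepsilon x$ satisfy (H3.2). Theorem \ref{lower}, applied with the perturbation $(\vartheta_2-\vartheta_1)g$, shows that $u_{\vartheta_1}-u_{\vartheta_2}$ is not $C^s$ near $0$ for any $s>s_0^*$. This is a contradiction.

Part (iii) follows from Theorem \ref{scalar} and \eqref{sstar}.
\end{proof}

\section{Application III: Systems with a vanishing advance}
Finally we treat Example 1.3. Fix $n,d,L,c,\gamma$, and let $\alpha$ be the Dirac mass at $\delta$. Let $\mathfrak s(\delta)$ be the supremum of those $s$ for which $\|u\|_s<\infty$ for every pair $(b,\sigma)$ satisfying (H2.1) with these constants.

\begin{prop}\label{app3}
If $c+\gamma>0$, then
\[
\mathfrak s(\delta)\sim\frac1{c+\gamma}\sqrt{\frac2\delta\log\frac1\delta}\qquad\text{as }\delta\to0 .
\]
If $c=\gamma=0$, then $\mathfrak s(\delta)$ lies between two positive multiples of $\delta^{-1}\log\delta^{-1}$ for small $\delta$. Both statements remain true if ``$\|u\|_s<\infty$'' is replaced by ``the feedback is uniformly $C^s$''.
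\end{prop}
\begin{proof}
Let $c+\gamma>0$ and $0<\vartheta<1$, and put $s=\vartheta(c+\gamma)^{-1}\sqrt{2\delta^{-1}\log\delta^{-1}}$. Then $Q(s)=\delta^{1-\vartheta^2+o(1)}$, which tends to zero. If $c=\gamma=0$, then $Q(s)<1$ whenever $s<(6L\delta)^{-1}\log(1/(8L\delta))$. Theorem \ref{system} gives the lower estimates of $\mathfrak s(\delta)$.

For the upper estimates, let the first coordinate solve \eqref{ex1}, driven by the first component of $W$, with $a=0$, $\beta=L$ and $g$ as in \eqref{flat}. Give the other coordinates zero coefficients. The first component of the feedback is then $\tilde u(x_1)$. By Proposition \ref{app1},
\[
\mathfrak s(\delta)\le s^*(0,L,c,\gamma).
\]
As $\delta\to0$ we have $\rho\to1$, $\lambda_1=L\rho\to L$ and $\kappa\to c+\gamma$. The number $z=\lambda_2\delta$ is the solution $z>1$ of $ze^{-z}=L\delta$, so $\lambda_2\sim\delta^{-1}\log\delta^{-1}$. If $c+\gamma>0$, then \eqref{sstar} gives $s^*\sim\sqrt{2\lambda_2}/(c+\gamma)$. If $c=\gamma=0$, then $s^*=\lambda_2/\lambda_1\sim\lambda_2/L$.
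\end{proof}

\end{document}
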